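# ASYMPTOTIC CAPACITY OF DIPOLE NETWORKS WITH BOUNDED FAN-IN AND THE SIZE OF IRREDUNDANT DEFINITE HORN FORMULAS

Claude

*Autonomous unpublished manuscript*

The diagonal self-programming procedure of Zaremba and Porada indexes a family of binary images when each image activates a hidden neuron that no other image activates. We ask how many images on $n$ pixels can be indexed in this way by dipoles with one excitatory input and at most $r$ inhibitory inputs. Equivalently, we ask how many clauses an irredundant definite Horn formula with bodies of size at most $r$ can have. For every fixed $r$, the answer is $(\sigma_r+o(1))\binom{n}{r+1}$, where $\sigma_r$ is given by an explicit optimization problem. Besides the known value $\sigma_1=1/2$, we obtain $\sigma_2=12/25$ and $0.45<\sigma_r\le 0.48$ for all $r\ge2$. For acyclic formulas with bodies of size exactly $r$, the maximum is determined for every $n$. The upper bounds follow from a new weighted inequality for pairs of sets indexed by a partial order.

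## 1. Introduction

A network that sets its weights in one pass over the training data needs suitably structured internal representations. Zaremba and Porada (1992) identified two such structures. Their triangular procedure requires each image to activate a hidden neuron left silent by all earlier images. Their diagonal procedure requires a neuron left silent by all other images, a property they call *strong separability*. In return, it produces only the weights 0 and 1, and its result does not depend on the order of training.

Their hidden neurons are *dipoles*, which fire when one given pixel is on and several others are off. Their Theorem 4 supplies dipoles of unrestricted fan-in for the triangular procedure, and their character recognition experiment shows the diagonal procedure rejecting part of an alphabet. We determine how far the diagonal procedure can be taken by the best choice of images and dipoles of a given fan-in.

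The two extreme cases of this question are understood. With one inhibitory input, it concerns digraphs in which no arc follows from the others by transitivity. The maximum is $\lfloor n^2/4\rfloor$ for large $n$; see Patkós *et al.* (2009) for the corresponding result on minimal completely separating systems. With unrestricted fan-in, it concerns families in which no set is a union of others. The maximum is then asymptotic to the middle binomial coefficient by Kleitman (1976), and the second term is given in the revised version of Rodaro (2012).

The intermediate cases are Turán-type problems for directed hypergraphs, with infinitely many forbidden configurations. Langlois *et al.* (2009) and Cameron (2016) studied such problems for Horn clauses when a fixed configuration of two clauses is forbidden. Liberatore (2008) studied algorithms for redundancy in Horn formulas, and Brakensiek and Guruswami (2025) showed that the largest non-redundant instances govern the sparsification of constraint systems. In our problem, a dimension count bounds the coefficient of $\binom n{r+1}$ by 1, and the natural extension of the complete bipartite digraph gives $(r/(r+1))^r$. We know of no earlier determination of this coefficient for any $r\ge2$.

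We determine it for every $r$. The bipartite construction is not asymptotically optimal for any $r\ge2$. For two inhibitory inputs, it gives $4/9$, whereas three classes of pixels in the proportions $2:2:1$ give the optimal value $12/25$.

The main tool is an inequality for pairs $(A,B)$ of disjoint sets with $|A|=r$. For such pairs it contains the inequality of Bollobás (1965), the skew inequality of Frankl (1982) and Kalai (1984), and the weighted skew inequality of Scott and Wilmer (2021). The use of generic determinants goes back to Lovász (1977). The idea of comparing ranks in different dimensions comes from Scott and Wilmer, and our comparison rests on algebraic shifting (Kalai, 2002). The new step combines the concavity of these ranks with the convexity of a value function defined on chains.

Section 2 states the main theorem and constructs the extremal families. Section 3 proves the inequality for pairs of sets. Section 4 derives the upper bounds, first for ordered dipoles and then in general. The constants are analyzed in Section 5, which ends with an example.

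## 2. The Capacity of a Dipole Layer

Let $I$ be a set of $n$ pixels. An *image* is a subset $x\subseteq I$. We write $[m]=\{1,\dots,m\}$. The integer $r\ge1$ is fixed, and constants in $O(\cdot)$ may depend on it.

**Definition 1.** A *dipole* $d(i,A)$ consists of a nonempty set $A\subset I$, called its *base*, and a pixel $i\notin A$. It *fires* on $x$ if $i\in x$ and $A\cap x=\emptyset$. A set of dipoles *strongly separates* a family of images if, for each image, some dipole fires on that image and on no other member of the family. The *capacity* $K_r(n)$ is the largest size of a family that can be strongly separated by dipoles with $|A|\le r$.

**Definition 2.** A set of dipoles is *ordered* if the pixels can be numbered so that $i>\max A$ for each of its members $d(i,A)$.

Put
$$
T_r(n)=\max\ \sum_{j=1}^{k-1}\left[\binom{s_j}{r}-\binom{s_{j-1}}{r}\right](s_{j+1}-s_j), \tag{1}
$$
the maximum being taken over all $k$ and all integers $0=s_0\le s_1\le\dots\le s_k=n$.

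For a nonnegative vector $v=(v_1,\dots,v_k)$, with $t_0=0$ and $t_j=v_1+\dots+v_j$, put
$$
W_r(v)=(r+1)\sum_{j=1}^{k-1}(t_j^r-t_{j-1}^r)\,v_{j+1},
\qquad
\sigma_r=\sup\{W_r(v):\ k\ge1,\ t_k=1\}. \tag{2}
$$

**Theorem 1.**

a) *For every fixed $r$,*
$$
T_r(n)\le K_r(n)\le T_r(n)+O\!\left(n^{r+2/3}(\ln n)^{1/3}\right).
$$
*Consequently, $K_r(n)=(\sigma_r+o(1))\binom n{r+1}$.*

b) *For every $n$, the largest family strongly separated by an ordered set of dipoles with bases of size exactly $r$ has $T_r(n)$ members.*

c) *We have $\sigma_1=1/2$ and $\sigma_2=12/25$. The sequence $\sigma_r$ is nonincreasing, and its limit exceeds $0.45$.*

The lower bounds are proved in paragraph 2.2, the upper bounds in Section 4, and part c) in Section 5.

### 2.1. Irredundant Sets of Dipoles

Call a set $\Gamma$ of dipoles *irredundant* if for each $e\in\Gamma$ there is an image $x_e$ on which $e$ is the only member of $\Gamma$ that fires. Then $\Gamma$ strongly separates the images $x_e$. Conversely, choosing one private dipole for each image of a strongly separated family gives an irredundant set. Thus $K_r(n)$ is the largest size of an irredundant set with bases of size at most $r$.

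A set $X\subseteq I$ is *closed under* $d(i,A)$ if $A\subseteq X$ implies $i\in X$. For $e=d(i,A)$ in an irredundant set $\Gamma$, the set $X_e=I\setminus x_e$ satisfies
$$
A\subseteq X_e,\qquad i\notin X_e,\qquad X_e\text{ is closed under every member of }\Gamma\setminus\{e\}. \tag{3}
$$

Read $d(i,A)$ as the definite Horn clause $\bigwedge_{a\in A}a\to i$. Then (3) says that no clause is a logical consequence of the others. Ordered sets of dipoles correspond to acyclic formulas.

### 2.2. Layered Families of Images

**Proposition 1.** *There is an ordered irredundant set of $T_r(n)$ dipoles with bases of size $r$.*

**Proof.** Let $I=[n]$ and take a maximizing sequence in (1). For $j=1,\dots,k-1$, the dipoles of *level* $j$ are all $d(i,A)$ such that
$$
|A|=r,\qquad s_{j-1}<\max A\le s_j<i\le s_{j+1}.
$$
They form an ordered set of $T_r(n)$ dipoles. To such a dipole we assign the image
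$$
x=([s_j]\setminus A)\cup\{i\},
$$
on which it fires.

Suppose that $d(i',A')$, of level $j'$, fires on $x$. Since $s_{j'}<i'\le s_{j+1}$, we have $j'\le j$, and so $A'\subseteq[s_j]$. Now $A'\cap x=\emptyset$ forces $A'=A$. Hence $j'=j$, so $i'>s_j$ and $i'=i$. ■

To compare (1) with (2), note that $\binom sr=s^r/r!+O(n^{r-1})$ for $0\le s\le n$. The first factors in (1) add up to $O(n^r)$, and the second factors add up to at most $n$. Replacing binomial coefficients by powers, or rounding down real values $s_j=nt_j$, therefore changes the sum by $O(n^r)$, uniformly in $k$. This gives
$$
T_r(n)=\sigma_r\binom n{r+1}+O(n^r). \tag{4}
$$

### 2.3. Comparison with the Triangular Procedure

Standard arguments give the corresponding capacity for the triangular procedure. A dipole computes a multilinear polynomial of degree at most $r+1$ in the pixel values. If each image activates a dipole that is silent on all earlier images, these polynomials are linearly independent. So there are at most $\sum_{j\le r+1}\binom nj$ images.

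On the other hand, list the images $[i]\setminus A$, with $|A|=r$ and $\max A<i$, by increasing $i$. The dipole $d(i,A)$ fires on $[i]\setminus A$ and on no earlier image. The triangular capacity is thus $(1+o(1))\binom n{r+1}$, and $\sigma_r$ is the limiting ratio of the capacities of the two procedures.

## 3. A Chain Inequality for Pairs of Sets

**Definition 3.** An *$r$-system* is a finite set $P$ with a strict partial order $\prec$, together with finite sets $A_p,B_p$ for $p\in P$, such that $|A_p|=r$, $A_p\cap B_p=\emptyset$, and
$$
q\ne p\ \text{ and }\ A_q\cap B_p=\emptyset\quad\Longrightarrow\quad p\prec q. \tag{5}
$$
We write $s(p)=r+|B_p|$ and $z(p)=\binom{s(p)}r$.

Given positive weights $a(p)$, a chain $p_1\prec\dots\prec p_l$ is *admissible* if $z$ strictly increases and $a$ strictly decreases along it. Its *value* is
$$
a(p_1)z(p_1)+\sum_{j=2}^l a(p_j)\bigl(z(p_j)-z(p_{j-1})\bigr).
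$$
The empty chain is admissible and has value zero.

**Theorem 2.** *In an $r$-system with positive weights, $\sum_{p\in P}a(p)$ is at most the largest value of an admissible chain.*

If no two elements are comparable, the weights $a=1/z$ give Bollobás's inequality $\sum 1/z(p)\le1$. The same conclusion holds for a total order along which $|B_p|$ does not increase, since admissible chains then have at most one element. This is the inequality of Scott and Wilmer for sets $A_p$ of equal size. In our application $|B_p|$ increases along the order, so chains of all lengths have to be considered.

The bound is attained for any prescribed increasing sizes $r\le s_1<\dots<s_l$ and decreasing positive weights $a_1>\dots>a_l$. Put $s_0=0$. To each $r$-set $A$ with $s_{j-1}<\max A\le s_j$, assign $B=[s_j]\setminus A$ and the weight $a_j$, and order the pairs by $j$.

We first establish two facts about generic minors.

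### 3.1. Ranks of Generic Minors

Take independent indeterminates $\xi_{v,j}$, where $v$ runs over the union of all $A_p$ and $B_p$, and $j=1,2,\dots$. Over the field of rational functions in these indeterminates, form a matrix with a row for each $p\in P$ and a column for each $r$-set $S$ of positive integers. Its entries are
$$
\det(\xi_{v,j})_{v\in A_p,\ j\in S}.
$$
Let $M_m$ be the submatrix formed by the columns $S\subseteq[m]$. For $F\subseteq P$, let $\rho_m(F)$ be the rank of the rows of $M_m$ indexed by $F$. Put
$$
z_m=\binom mr,\qquad \delta_m=z_m-z_{m-1}=\binom{m-1}{r-1}.
$$
In particular, $z_{r-1}=0$, $\delta_r=1$ and $\rho_{r-1}(F)=0$.

**Proposition 2.** *If $m\ge s(p)$, then row $p$ of $M_m$ is not in the span of the rows $q\neq p$ for which $p\prec q$ fails.*

**Proof.** For $q\in P$, consider the square matrix whose rows are the vectors $(\xi_{v,1},\dots,\xi_{v,s(p)})$, first for $v\in A_q$ and then for $v\in B_p$. By Laplace expansion, its determinant is a fixed linear functional of row $q$ of $M_m$. It is nonzero for $q=p$, since the entries are then distinct indeterminates. For the other $q$ in question it vanishes, because by (5) a row is repeated. ■

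**Proposition 3.** *For $F\subseteq P$ and $m\ge r$,*
$$
\frac{\rho_m(F)-\rho_{m-1}(F)}{\delta_m}\ \ge\ \frac{\rho_{m+1}(F)-\rho_m(F)}{\delta_{m+1}}. \tag{6}
$$

**Proof.** Keep only the rows in $F$. Order the columns colexicographically: $R<S$ if the largest element of $R\,\triangle\,S$ belongs to $S$. Let $\mathcal S$ consist of the sets whose columns are not linear combinations of earlier columns. The subsets of $[m]$ form an initial segment, so $\rho_m(F)-\rho_{m-1}(F)$ counts the members of $\mathcal S$ with largest element $m$.

We recall Kalai's argument that $\mathcal S$ is *shifted*: replacing an element of a member by a smaller positive integer outside that member gives another member. Every such replacement can be achieved by repeatedly lowering one element by 1. It therefore suffices to show that if $S\notin\mathcal S$, $i\in S$ and $i+1\notin S$, then $\pi(S)\notin\mathcal S$, where $\pi$ exchanges $i$ and $i+1$.

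The field automorphism $\xi_{v,j}\mapsto\xi_{v,\pi(j)}$ takes column $R$ to column $\pi(R)$, up to sign. Moreover, $R<S$ implies $\pi(R)<\pi(S)$. Indeed, the largest element $c$ of $R\,\triangle\,S$ lies in $S$, so $c\ne i+1$. Hence $\pi(c)$ is the largest element of $\pi(R)\,\triangle\,\pi(S)$, and it lies in $\pi(S)$. A dependence of column $S$ on earlier columns thus becomes a dependence of column $\pi(S)$ on earlier columns.

Now let
$$
L=\{S\setminus\{m+1\}:\ S\in\mathcal S,\ \max S=m+1\}.
$$
This is a shifted family of $(r-1)$-subsets of $[m]$. The element $m$ therefore lies in no more members of $L$ than any other element of $[m]$, and so in at most $(r-1)|L|/m$ of them. For every remaining $R\in L$, we have $R\cup\{m\}\in\mathcal S$. Consequently,
$$
\rho_m(F)-\rho_{m-1}(F)\ \ge\ \frac{m-r+1}{m}\,|L|=\frac{\delta_m}{\delta_{m+1}}\bigl(\rho_{m+1}(F)-\rho_m(F)\bigr).
$$
■

### 3.2. Proof of the Chain Inequality

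For a nonempty admissible chain $c=(p_1,\dots,p_l)$ and a real number $y$, put
$$
V_c(y)=a(p_1)\bigl(z(p_1)-y\bigr)+\sum_{j=2}^l a(p_j)\bigl(z(p_j)-z(p_{j-1})\bigr).
$$
For the empty chain, put $V_c=0$. Let $\Phi_p(y)$ be the maximum of $V_c(y)$ over the empty chain and all admissible chains with $p\preceq p_1$.

Each $\Phi_p$ is convex and nonnegative, and it vanishes for large $y$. Also,
$$
p\prec q\quad\Longrightarrow\quad\Phi_p\ge\Phi_q. \tag{7}
$$

**Proposition 4.** *For $y\le z(p)$,*
$$
\Phi_p(y)\ge\Phi_p(z(p))+a(p)\bigl(z(p)-y\bigr).
$$

**Proof.** Take a shortest chain $c$ attaining $\Phi_p(z(p))$. If it is nonempty, then $z(p_1)>z(p)$. Otherwise, deleting $p_1$ would change $V_c(z(p))$ by
$$
\bigl(a(p_1)-a(p_2)\bigr)\bigl(z(p)-z(p_1)\bigr)\ge0,
$$
where $a(p_2)$ is read as zero if $l=1$. In particular, $p\prec p_1$ when $c$ is nonempty.

If $c$ is nonempty and $a(p_1)\ge a(p)$, the claim follows from $\Phi_p(y)\ge V_c(y)$. In all other cases, placing $p$ in front of $c$ gives an admissible chain $c'$ with
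$$
V_{c'}(y)=a(p)\bigl(z(p)-y\bigr)+V_c(z(p)).
$$
■

**Proof of Theorem 2.** Let $J(m,y)$ be the maximum of $\sum_{p\in G}\Phi_p(y)$ over all sets $G$ of linearly independent rows of $M_m$. The greedy algorithm attains this maximum (Edmonds, 1971): list the rows by nonincreasing weight, and retain each row that is not spanned by those before it. Hence
$$
J(m,y)=\int_0^\infty\rho_m\bigl(\{p:\Phi_p(y)>\tau\}\bigr)\,d\tau .
$$
Integrating (6) with $y=z_m$, we obtain, for $m\ge r$,
$$
\frac{J(m,z_m)-J(m-1,z_m)}{\delta_m}-\frac{J(m+1,z_m)-J(m,z_m)}{\delta_{m+1}}\ \ge\ 0. \tag{8}
$$

Next we vary the second argument of $J$. Put
$$
g_m(p)=\frac{\Phi_p(z_{m-1})-\Phi_p(z_m)}{\delta_m}.
$$
By convexity, $g_m(p)$ is nonincreasing in $m$. It is zero for large $m$, and Proposition 4 gives
$$
g_{s(p)}(p)\ge a(p). \tag{9}
$$

Run the greedy algorithm for $J(m,z_m)$, breaking ties by a linear extension of $\prec$, and call the result $G_m$. By (7), each $p$ is listed before every $q\succ p$. By Proposition 2, $G_m$ therefore contains every $p$ with $s(p)\le m$.

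We have $J(m,y)\ge\sum_{p\in G_m}\Phi_p(y)$ for all $y$, with equality at $y=z_m$. Thus
$$
\begin{aligned}
&\frac{J(m,z_{m-1})-J(m,z_m)}{\delta_m}-\frac{J(m,z_m)-J(m,z_{m+1})}{\delta_{m+1}}\\
&\qquad\ge\sum_{p\in G_m}\bigl(g_m(p)-g_{m+1}(p)\bigr)
\ \ge\sum_{p:\ s(p)\le m}\bigl(g_m(p)-g_{m+1}(p)\bigr).
\end{aligned} \tag{10}
$$

The left sides of (8) and (10) add up to $Q_m-Q_{m+1}$, where
$$
Q_m=\frac{J(m,z_{m-1})-J(m-1,z_m)}{\delta_m}.
$$
Since $Q_m=0$ for large $m$, summing over $m\ge r$ and using (9) gives
$$
Q_r\ \ge\ \sum_{p\in P}g_{s(p)}(p)\ \ge\ \sum_{p\in P}a(p).
$$

Finally, $Q_r=J(r,0)$. The matrix $M_r$ has just one column, so $J(r,0)\le\max_p\Phi_p(0)$. This is the largest value of an admissible chain. ■

We will use the theorem in the following form.

**Proposition 5.** *Suppose that an $r$-system with positive weights satisfies*
$$
s(p)+a(p)\le n\ \text{ for all }p,\qquad s(p)+a(p)\le s(q)\ \text{ whenever }p\prec q. \tag{11}
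$$
*Then $\sum_p a(p)\le T_r(n)$.*

**Proof.** For an admissible chain $p_1\prec\dots\prec p_l$, put $s_0=0$, $s_j=s(p_j)$ and $s_{l+1}=n$. Then $a(p_j)\le s_{j+1}-s_j$, so the value of the chain is at most the corresponding sum in (1). ■

## 4. Upper Bounds on the Capacity

For a set of dipoles, let $N(A)$ be the set of pixels $i$ for which $d(i,A)$ is a member. Let $\mathrm{cl}(A)$ be the smallest superset of $A$ closed under all members. It exists because an intersection of closed sets is closed. Note that $N(A)\subseteq\mathrm{cl}(A)\setminus A$, and that $A'\subseteq\mathrm{cl}(A)$ implies $\mathrm{cl}(A')\subseteq\mathrm{cl}(A)$.

### 4.1. The Case of Ordered Dipoles

**Proof of Theorem 1 b).** Let $\Gamma$ be ordered and irredundant, with bases of size $r$. The closure of a base $A$ is built by adding pixels one at a time. Each step uses either the base $A$ or a base containing a pixel already added. So all elements of $\mathrm{cl}(A)\setminus A$ exceed $\max A$.

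For distinct bases, write $A\prec A'$ if $A'\subseteq\mathrm{cl}(A)$. This relation is transitive and implies $\max A<\max A'$, so it is a strict partial order. The bases, with $B_A=I\setminus\mathrm{cl}(A)$, form an $r$-system in which
$$
s(A)=n-|\mathrm{cl}(A)\setminus A|.
$$
Take the weights $a(A)=|N(A)|$. The first condition of (11) is immediate. The second follows once we show that
$$
A\prec A'\quad\Longrightarrow\quad \mathrm{cl}(A')\setminus A'\ \subseteq\ \mathrm{cl}(A)\setminus\bigl(A\cup N(A)\bigr). \tag{12}
$$

Let $i\in\mathrm{cl}(A')\setminus A'$. Then $i\in\mathrm{cl}(A)$ and $i>\max A'>\max A$, so $i\notin A$. There is a dipole $f=d(i,A'')\in\Gamma$ with $A''\subseteq\mathrm{cl}(A')$. Here $A\prec A'\preceq A''$, so $A''\ne A$.

Suppose that $e=d(i,A)$ also belongs to $\Gamma$. The elements of $\mathrm{cl}(A)$ below $i$ are obtained from $A$ using only dipoles whose excitatory pixels are below $i$. By (3), they all lie in $X_e$. Hence $A''\subseteq X_e$. Since $X_e$ is closed under $f$, we get $i\in X_e$, a contradiction. This proves (12).

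Proposition 5 now gives $|\Gamma|=\sum_A a(A)\le T_r(n)$, and Proposition 1 shows that the bound is attained. ■

### 4.2. The General Case

Without an ordering, different bases can have the same closure, and $N(A)$ can lie inside a smaller closure. Deleting a small fraction of the dipoles restores an approximate form of (12).

**Proposition 6.** *Let $n\ge3$, $0<\eta<1$ and $b=r(r+2)(\ln n)/\eta$. Every irredundant set $\Gamma$ with bases of size $r$ has a subset $\Gamma'$ with $|\Gamma'|\ge(1-2\eta)|\Gamma|$ and the following property. Define $N$ and $\mathrm{cl}$ with respect to $\Gamma'$, and let $A\neq A'$ be $r$-sets with $A'\subseteq\mathrm{cl}(A)$. Then*
$$
|N(A)\cap N(A')|\le b, \tag{13}
$$
*and, if $\mathrm{cl}(A')\ne\mathrm{cl}(A)$,*
$$
|N(A)\cap\mathrm{cl}(A')|\le b. \tag{14}
$$

**Proof.** Fix sets $X_e$ satisfying (3) for $\Gamma$. For an $r$-set $A$ and a pixel $v$, let $E(A,v)$ be the set of dipoles $e\in\Gamma$ with base $A$ such that $v\notin X_e$.

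Delete each dipole independently with probability $\eta$. The probability that some set $E(A,v)$ of size greater than $b/r$ loses no member is at most $n^{r+1}\exp(-\eta b/r)=1/n$. By Markov's inequality, the probability of deleting more than $2\eta|\Gamma|$ dipoles is at most $1/2$. Choose an outcome $\Gamma'$ for which neither event occurs.

If a dipole $e$ with base $A$ was deleted, then $X_e$ is closed under all of $\Gamma'$, and so $\mathrm{cl}(A)\subseteq X_e$. It follows that $|E(A,v)|\le b/r$ for every $v\in\mathrm{cl}(A)$.

Apply this to the $r$ elements of $A'$. For all but at most $b$ pixels $i\in N(A)$, the dipole $e=d(i,A)$ satisfies $A'\subseteq X_e$. Fix such an $i$.

Since $A'\ne A$, property (3) gives $N(A')\subseteq X_e$. Thus $i\notin N(A')$, which proves (13).

If $\mathrm{cl}(A')\ne\mathrm{cl}(A)$, then $A\not\subseteq\mathrm{cl}(A')$. The set $\mathrm{cl}(A')\cap X_e$ is therefore closed under $e$, as well as under the other members of $\Gamma'$. It contains $A'$, so $\mathrm{cl}(A')\subseteq X_e$. Thus $i\notin\mathrm{cl}(A')$, which proves (14). ■

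**Proof of Theorem 1 a).** Start with an irredundant set of $K_r(n)$ dipoles, and discard the $O(n^r)$ dipoles whose bases have size less than $r$. Apply Proposition 6 with $\eta=((\ln n)/n)^{1/3}$, and put $\theta=\sqrt{nb}$. Call a base $A$ of $\Gamma'$ *heavy* if $|N(A)|\ge2\theta$.

Let $P$ be the set of distinct closures of heavy bases, with $C\prec C'$ when $C\supsetneq C'$. For each $C\in P$, choose a heavy base $A_C$ with closure $C$, and put $B_C=I\setminus C$. This is an $r$-system, with $s(C)=r+n-|C|$.

Fix $C$, and let $A_1,\dots,A_q$ be all the heavy bases with closure $C$. We claim that
$$
qb\le\theta. \tag{15}
$$
Otherwise we could select $q_0=\lfloor\theta/b\rfloor+1$ of them. By (13), each selected set $N(A_j)$ has at least $2\theta-(q_0-1)b\ge\theta$ elements outside the other selected sets. This gives $n\ge q_0\theta>\theta^2/b=n$, which is impossible.

Define the positive weight
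$$
a(C)=\sum_{j=1}^q\bigl(|N(A_j)|-\theta\bigr).
$$
Let $Y\subseteq C$ be a set that meets each $N(A_j)$ in at most $b$ elements. By (13) and (15), at least $|N(A_j)|-\theta$ elements of $N(A_j)$ lie outside $Y$ and outside all $N(A_{j'})$ with $j'\ne j$. Consequently,
$$
a(C)\le|C|-|Y|.
$$
We may take $Y=A_C$, because $r\le b$. By (14), we may also take $Y=C'$ whenever $C\prec C'$. These two choices give the two conditions of (11).

Proposition 5 now yields
$$
|\Gamma'|\ \le\ \sum_{C\in P}a(C)+2\theta\binom nr\ \le\ T_r(n)+2\theta n^r.
$$
At most $2\eta n^{r+1}+O(n^r)$ dipoles were discarded. Both $\eta n$ and $\theta$ are $O(n^{2/3}(\ln n)^{1/3})$, so the upper bound follows. Proposition 1 and formula (4) complete the proof. ■

## 5. Analysis of the Capacity Constants

Fix a bound on the length of $v$ in (2). By compactness, $W_r$ attains a maximum over the vectors with $t_k=1$ and at most that length. Call a maximizer of least length *reduced*. To bound $\sigma_r$ from above, it suffices to bound $W_r$ at reduced maximizers.

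Deleting a zero coordinate does not decrease $W_r$, so a reduced maximizer has positive coordinates. All partial derivatives of $W_r$ are therefore equal there. Since $W_r$ is homogeneous of degree $r+1$, Euler's identity gives
$$
\frac{\partial W_r}{\partial v_j}=(r+1)W_r,\qquad j=1,\dots,k. \tag{16}
$$

### 5.1. Dependence on the Fan-In

**Proposition 7.** *We have $\sigma_1=1/2$, $\sigma_r\le\sigma_{r-1}$ for $r\ge2$, and $\lim\sigma_r>0.45$.*

**Proof.** For $r=1$,
$$
W_1(v)=2\sum_jv_jv_{j+1}\le2(v_1+v_3+\cdots)(v_2+v_4+\cdots)\le\tfrac12,
$$
with equality at $v=(\tfrac12,\tfrac12)$.

For $r\ge2$, differentiating (2) gives $\partial W_r/\partial v_1=(r+1)W_{r-1}$. By (16), a reduced maximizer of $W_r$ satisfies $W_r(v)=W_{r-1}(v)\le\sigma_{r-1}$.

Finally, for $r>4$ take
$$
v=\left(1-\frac4r,\ \frac9{4r},\ \frac5{4r},\ \frac1{2r}\right).
$$
Then $W_r(v)=(r+1)\left[t_1^r(v_2-v_3)+t_2^r(v_3-v_4)+t_3^rv_4\right]$. As $r\to\infty$, this tends to
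$$
e^{-4}+\tfrac34e^{-7/4}+\tfrac12e^{-1/2}>0.018+0.130+0.303=0.451.
$$
■

### 5.2. The Case of Two Inhibitory Inputs

**Proposition 8.** *We have $\sigma_2=12/25$, attained at $v=(2/5,\,2/5,\,1/5)$.*

**Proof.** Let $v$ be a reduced maximizer of length $k\ge2$. Put $\mu_j=t_j^2-t_{j-1}^2$, $\mu_0=0$ and $v_{k+1}=0$, so that $W_2/3=\sum_j\mu_jv_{j+1}$.

Replacing the two coordinates $v_j,v_{j+1}$ by their sum changes $W_2/3$ by
$$
\mu_{j-1}v_{j+1}+\mu_j(v_{j+2}-v_{j+1}).
$$
This must be negative, so $v_{j+1}>v_{j+2}$. Differentiating with respect to $t_j$, with the other partial sums fixed, now gives
$$
\mu_j-\mu_{j-1}=2t_j(v_{j+1}-v_{j+2})>0,\qquad j=1,\dots,k-1. \tag{17}
$$
By (16) with $j=k$, the maximum value equals $\mu_{k-1}/t_k^2$.

Both this ratio and (17) are unaffected by scaling, so we rescale to $v_1=1$ and write $v_2=\beta$. Then (17) determines the coordinates successively, as far as $v_{k+1}=0$:
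$$
v_3=\beta-\frac12,\qquad v_4=\frac{\beta(\beta-1)}{2(\beta+1)},\qquad v_5=\frac{3(1+3\beta-2\beta^2)}{4(\beta+1)(4\beta+1)}.
$$
For $k\ge3$, we also have $t_3=2\beta+\frac12$ and $\mu_3=3\beta^2-\frac34$.

*The case $k=2$.* Here $\beta=1/2$, and the value is $4/9$.

*The case $k=3$.* Here $\beta=1$, so $v$ is proportional to $(2,2,1)$. The value is $3/(5/2)^2=12/25$.

*The case $k=4$.* Here $2\beta^2=3\beta+1$, so $\beta<2$, $v_4=1/4$ and $t_4=2\beta+\frac34$. We find
$$
12t_4^2-25\mu_3=12-\tfrac92\beta>0,
$$
so the value is less than $12/25$.

*The case $k\ge5$.* Positivity of $v_4$ and $v_5$ gives $1<\beta<2$, and hence $v_4<\beta/6$. Therefore
$$
\mu_4=v_4(2t_3+v_4)<\frac\beta6\left(4\beta+1+\frac\beta6\right)<\beta^2<\mu_3,
$$
which contradicts (17). ■

Propositions 7 and 8 prove part c) of Theorem 1.

### 5.3. Example

Take $r=2$, $n=5$ and $(s_1,s_2,s_3)=(2,4,5)$. Proposition 1 gives the seven images of Table 1. Each dipole fires only on the image in its own column.

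Tab. 1. A strongly separated family on five pixels.

| image | {3} | {4} | {2,4,5} | {2,3,5} | {1,4,5} | {1,3,5} | {1,2,5} |
|---|---|---|---|---|---|---|---|
| excitatory pixel | 3 | 4 | 5 | 5 | 5 | 5 | 5 |
| inhibitory pixels | 1,2 | 1,2 | 1,3 | 1,4 | 2,3 | 2,4 | 3,4 |

On $5m$ pixels, classes of sizes $2m,2m,m$ give $10m^3-3m^2$ images. By Theorem 1, no family strongly separated by dipoles with at most two inhibitory inputs has more than $(10+o(1))m^3$ images. Dividing the pixels into one inhibitory and one excitatory class gives at most $(250/27+o(1))m^3$, or about $9.26\,m^3$. The gain comes from the middle class, whose pixels excite some dipoles and inhibit others.

## 6. Conclusions

We have determined the asymptotic capacity of diagonal self-programming for dipoles of every fixed fan-in, and with it the largest size of an irredundant definite Horn formula of fixed clause width. For each fixed $r\ge2$, the diagonal procedure reaches in the limit between 45 and 48 per cent of the capacity of the triangular one. Layered families attain the optimal ratio, and no choice of images or dipole connections exceeds it asymptotically.

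The result is exact for ordered dipoles with bases of equal size. In the general case, we have not determined whether the error term can be reduced to $O(n^r)$. For $r\ge3$, the constant $\sigma_r$ is specified by (2), and we have not evaluated it in closed form.
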